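\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\lt}{\left}
\newcommand{\rt}{\right}
\newcommand{\calC}{\mathcal C}
\newcommand{\calE}{\mathcal E}
\newcommand{\calF}{\mathcal F}

\begin{document}

\title[Multi-dimensional consensus based algorithm]{Multi-dimensional consensus based algorithm for non-convex optimization: the optimal number of particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

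\begin{abstract}
We determine how many particles the deterministic consensus based optimization method needs in high dimension $d$. For objective functions with condition number $\kappa$ that satisfy the Polyak--{\L}ojasiewicz inequality, order $\kappa d\ln(1/\e)$ particles bring the consensus point within distance $\e$ of the global minimizer. Among swarms that are not exponentially large in $d$, this order is optimal, for all initial data and even for strongly convex functions. More precisely, $N$ such particles starting in a ball of radius $R$ succeed only if $\ln R\,\ln(1+N/\ln R)\gtrsim\kappa d\ln(1/\e)$. The upper bound rests on a fact that requires no convexity: particles starting at well separated distances perform one global line search each.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the global minimization problem
\[
\min_{x\in\R^d}f(x),\qquad d\ge2,
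\]
and the deterministic consensus based optimization method of \cite{PTTM17}, in which the positions $x^i_t\in\R^d$ of $N\ge2$ particles solve
\begin{equation}\label{main_eq}
\frac{dx^i_t}{dt}=-\lambda(x^i_t-m_t),\qquad m_t=\sum_{j=1}^N\psi^j_tx^j_t,\qquad \psi^j_t=\frac{e^{-\alpha f(x^j_t)}}{\sum_{k=1}^Ne^{-\alpha f(x^k_t)}}.
\end{equation}
The parameter $\alpha>0$ is taken large, so that the weights concentrate on the best particles. The parameter $\lambda>0$ only fixes the unit of time, and we set $\lambda=1$. All particles converge to one point $x_\infty$, and the question is whether $x_\infty$ is close to the global minimizer $x_*$.

Most convergence results deal with diffusive versions of \eqref{main_eq} at the mean-field level \cite{CCTT18,CJLZ21,FKR24}. They are transferred to finitely many particles in \cite{BRV25,FKR24,GHKV25}, with constants that grow exponentially in $\alpha$, while $\alpha$ has to grow with the dimension and the accuracy. The dependence on the dimension has recently been reduced for separable objective functions \cite{BRV26,FR26}. A particle system with common noise is analyzed directly in \cite{HJK20}, for well-prepared initial data. The work closest to ours is that of Choi and Koo \cite{CK22}. They prove that for $d=1$, two particles enclosing a unique non-degenerate global minimizer give $|x_\infty-x_*|=O(\alpha^{-1/2})$. Their argument uses that the two particles sweep the whole interval between them, and they leave open how to use it for $d>1$.

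Our purpose is to carry this argument to every dimension and to find the number of particles that \eqref{main_eq} then requires. For $\kappa\ge2$, let $\calF_\kappa$ be the class of functions $f\in\calC^1(\R^d;[0,\infty))$ with a unique zero $x_*$ such that
\[
\nabla f\text{ is $\kappa$-Lipschitz},\qquad |\nabla f|^2\ge2f,\qquad f(0)\le1.
\]
The second condition is the Polyak--{\L}ojasiewicz inequality, see \cite{KNS16}; it does not imply convexity. The normalizations are achieved by adding a constant to $f$ and rescaling $f$ and $x$, and $\kappa$ is the condition number. Let $\calF^c_\kappa$ consist of those $f\in\calF_\kappa\cap\calC^2$ with $I\le\nabla^2f\le\kappa I$.

We denote by $N_*(d,\kappa,\e)$ the least $N\ge2$ for which there exist $\alpha_1>0$ and possibly random initial data $x^1_0,\dots,x^N_0$ such that
\[
\PP(|x_\infty-x_*|\le\e)\ge\frac34\qquad\text{for all }f\in\calF_\kappa\text{ and all }\alpha>\alpha_1.
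\]

\begin{theorem}\label{main_thm}
There are absolute constants $c,\e_0>0$ such that for all $d\ge2$, $\kappa\ge2$, and $0<\e\le\e_0$,
\[
\min\lt\{c\,\kappa d\ln\frac1\e,\ e^{cd}\rt\}\le N_*(d,\kappa,\e)\le5\,\kappa d\ln\frac1\e.
\]
The same bounds hold if $\calF_\kappa$ is replaced by $\calF^c_\kappa$.
\end{theorem}

For the upper bound we take $\Lambda>1$ and the initial data
\begin{equation}\label{init}
x^1_0=y,\qquad x^n_0=y+\Lambda^{2n-3}\theta_n,\quad n=2,\dots,N,
\end{equation}
where $y$ is uniform in the ball $B(0,\kappa^{-1/2})$, each $\theta_n$ is uniform on the unit sphere, and all of them are independent. We compare \eqref{main_eq} with the sequence of global line searches
\begin{equation}\label{ray}
Y_1=y,\qquad Y_n=\text{the minimizer of $f$ on the ray }\{Y_{n-1}+r\theta_n:r\ge0\}.
\end{equation}

\begin{theorem}\label{thm_up}
Consider the system \eqref{main_eq} with the initial data \eqref{init}.
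\begin{itemize}
\item[(i)] Suppose that $\nabla f$ is locally Lipschitz, that $f(x)\ge\gamma|x|-1/\gamma$ for some $\gamma>0$, and that the set of critical points of $f$ has zero $(d-1)$-dimensional Hausdorff measure (for instance, is countable). Then, almost surely, the minimizers in \eqref{ray} are unique,
\[
\lim_{\alpha,\Lambda\to\infty}x_\infty=Y_N,\qquad\text{and}\qquad\lim_{N\to\infty}f(Y_N)=\min f.
\]
\item[(ii)] If $f\in\calF^c_\kappa$, $\alpha\ge2\ln N$, and $\Lambda\ge160\kappa N$, then
\[
\E|x_\infty-x_*|^2\le6\exp\lt(-\frac{N-1}{2\kappa d}\rt)+\frac{4\kappa d\ln N}{\alpha}+\frac{80\kappa^2d}{\Lambda}.
\]
\end{itemize}
\end{theorem}

The diameter of the configuration \eqref{init} is exponentially large. Our lower bound shows that this cannot be avoided. For $R\ge e$ we set
\[
\Phi(N,R):=\ln R\,\ln\lt(1+\frac N{\ln R}\rt)\le\min\{N,\ \ln R\,\ln(1+N)\}.
\]

\begin{theorem}\label{thm_low}
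There are absolute constants $c,\e_0>0$ with the following property. For $d\ge2$, $\kappa\ge2$, and $0<\e\le\e_0$, there is a random function $f\in\calF^c_\kappa$, whose law depends only on $d,\kappa,\e$, such that if
\[
2\le N\le e^{cd},\qquad R\ge e,\qquad\Phi(N,R)<c\,\kappa d\ln\frac1\e,\qquad\alpha\ge\frac{\ln N\,\ln(2R/\e)}{\e^2},
\]
then $\PP(|x_\infty-x_*|>\e)\ge1/2$ for all initial data $x^1_0,\dots,x^N_0\in B(0,R)$.
\end{theorem}

\begin{remark}
Theorem \ref{thm_low} gives a curse of dimensionality already for convex functions with $\kappa=2$. If $R\le\e^{-p}$ for a fixed $p$, then exponentially many particles in $d$ are needed. Also, suppose that one fixed configuration yields $x_\infty\to x_*$ as $\alpha\to\infty$ for every $f\in\calF^c_2$, as two particles do in \cite{CK22}. Then $N>e^{cd}$, for otherwise dominated convergence would contradict Theorem \ref{thm_low} for small $\e$.
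\end{remark}

\begin{remark}
The threshold $\Phi\asymp\kappa d\ln(1/\e)$ is attained at both ends of the range of $N$. Theorem \ref{thm_up} (ii) attains it with $N\asymp\kappa d\ln(1/\e)$ and $\ln R=O(N\ln(\kappa d/\e))$. In Section \ref{ssec:many} we attain it for $N\gtrsim(d\ln R)^3$, with independent and identically distributed particles. In both cases $\alpha$ can be taken polynomial in $\kappa$, $d$, and $1/\e$.
\end{remark}

\begin{remark}
Up to the use of rays in place of lines, \eqref{ray} is the Random Pursuit method, whose rate of convergence is known; see \cite{SMG13} and the references therein. Our contribution in Theorem \ref{thm_up} is that the unmodified system \eqref{main_eq} carries it out. Theorem \ref{thm_low} borrows two devices from oracle complexity, namely nested modifications of the objective function and a hidden random direction \cite{DG18,NY83}. It is not an oracle bound, however, since the particles evaluate $f$ along continuous curves.
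\end{remark}

\begin{remark}
We count particles of the continuous-time system, and not function evaluations of a discrete scheme. The lower bound concerns large $\alpha$ and makes no claim about models with diffusion. We have not tried to optimize the constants.
\end{remark}

Section \ref{sec:WP} collects the {\it a priori} estimates. We prove Theorem \ref{thm_up} in Section \ref{sec:up}, Theorem \ref{thm_low} in Section \ref{sec:low}, and Theorem \ref{main_thm} in Section \ref{sec:main}.

\section{Well-posedness, global consensus, and a priori estimates}\label{sec:WP}

The first lemma is standard; compare \cite[Section 2]{CK22}.

\begin{lemma}\label{lem_wp}
If $f$ is locally Lipschitz, then \eqref{main_eq} has a unique global solution, all particles converge to a point $x_\infty$, and
\[
x^i_t-x^j_t=e^{-t}(x^i_0-x^j_0),\qquad|x_\infty-x^i_t|\le\max_j|x^j_t-x^i_t|.
\]
\end{lemma}

\begin{proof}
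The vector field is locally Lipschitz, and subtracting two equations gives the first identity. Hence $(x^i_t)'=\sum_j\psi^j_t(x^j_t-x^i_t)$ has norm at most $e^{-t}\max_j|x^j_0-x^i_0|$. Integrating this bound gives the other assertions.
\end{proof}

Throughout the paper we write
\[
\eta:=\frac{\ln N}\alpha,\qquad F_t:=-\frac1\alpha\ln\sum_{i=1}^Ne^{-\alpha f(x^i_t)}.
\]
The sum is the particle analogue of the weighted mass used in \cite{CCTT18}.

\begin{lemma}\label{lem_F}
\begin{itemize}
\item[(i)] For any configuration of particles, $F_t\le\min_if(x^i_t)\le\sum_i\psi^i_tf(x^i_t)\le F_t+\eta$.
\item[(ii)] If $f\in\calC^1$ is convex, then for all $i$ and $s\le t$, each of $f(m_t)$, $\min_jf(x^j_t)$, and $f(x_\infty)$ is at most $f(x^i_s)+\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The first two inequalities are clear, and $\sum_i\psi^i_tf(x^i_t)-F_t=-\alpha^{-1}\sum_i\psi^i_t\ln\psi^i_t\le\eta$.

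(ii) By convexity,
\[
F_t'=\sum_j\psi^j_t\,\nabla f(x^j_t)\cdot(m_t-x^j_t)\le f(m_t)-\sum_j\psi^j_tf(x^j_t)\le0.
\]
Thus $\sum_j\psi^j_tf(x^j_t)\le F_s+\eta\le f(x^i_s)+\eta$. This bounds the first two quantities, and letting $t\to\infty$ bounds the third.
\end{proof}

We also record some known properties of the class $\calF_\kappa$, cf. \cite{KNS16,SMG13}. We write $u_-=\max\{-u,0\}$.

\begin{lemma}\label{lem_PL}
Let $f\in\calF_\kappa$ and $x\in\R^d$.
\begin{itemize}
\item[(i)] We have $|x-x_*|^2\le2f(x)$ and $|\nabla f(x)|^2\le2\kappa f(x)$. Moreover, $f\le3$ on $B(0,\kappa^{-1/2})$.
\item[(ii)] Let $\theta$ be uniform on the unit sphere and $r=(\nabla f(x)\cdot\theta)_-/\kappa$. Then $f(x+r\theta)\le f(x)$ and
\[
\E f(x+r\theta)\le\lt(1-\frac1{2\kappa d}\rt)f(x).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Along the gradient flow starting at $x\ne x_*$, we have $f\to0$ and $-(\sqrt{2f})'=|\nabla f|^2/\sqrt{2f}\ge|\nabla f|$. The flow line therefore has length at most $\sqrt{2f(x)}$ and ends at $x_*$. Next, $0\le f(x-\nabla f(x)/\kappa)\le f(x)-|\nabla f(x)|^2/(2\kappa)$. Finally, expanding at the origin gives $f\le1+\sqrt2+1/2$ on the ball.

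(ii) We have $f(x+r\theta)\le f(x)-(\nabla f(x)\cdot\theta)_-^2/(2\kappa)$ and $\E(\nabla f(x)\cdot\theta)_-^2=|\nabla f(x)|^2/(2d)\ge f(x)/d$.
\end{proof}

\section{Proof of Theorem \ref{thm_up}}\label{sec:up}

With the initial data \eqref{init}, the particles arrive one at a time. When the $n$-th particle arrives, the previous ones have almost merged and the later ones are too far away to have an effect. We are then close to the two-particle situation of \cite{CK22}, on a line with direction $\theta_n$.

To make this precise, we use Lemma \ref{lem_wp} to write $x^i_t=x^1_t+r^i_t\theta_i$, where $r^1_t=0$, $\theta_1=0$, and $r^i_t=\Lambda^{2i-3}e^{-t}$ for $i\ge2$. Let $t_n=2(n-1)\ln\Lambda$. For $2\le n\le N$ we call $[t_{n-1},t_n]$ the $n$-th {\it stage}. During this stage $r^n_t$ decreases from $\Lambda$ to $1/\Lambda$, while $r^i_t\le1/\Lambda$ for $i<n$ and $r^i_t\ge\Lambda$ for $i>n$. Since $(x^1_t)'=\sum_i\psi^i_tr^i_t\theta_i$, we have
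\begin{equation}\label{ab}
x^1_t=x^1_{t_{n-1}}+a_t\theta_n+h_t,\qquad x^n_t=x^1_{t_{n-1}}+b_t\theta_n+h_t,
\end{equation}
where $a_{t_{n-1}}=0$, $b_t=a_t+r^n_t$, and
\begin{equation}\label{two_sys}
a_t'=\psi^n_tr^n_t,\qquad b_t'=-(1-\psi^n_t)r^n_t,\qquad|h_t|\le\frac1\Lambda+\int_{t_{n-1}}^t\sum_{i>n}\psi^i_sr^i_s\,ds.
\end{equation}
We will repeatedly use the bound $\psi^i_t\le e^{-\alpha(f(x^i_t)-f(x^j_t))}$ and, as in \cite{CK22}, the change of variables $r=r^i_t$, for which $r^i_t\,dt=-dr$.

We start with general objective functions. We let $f$ vary along a sequence, since this will give uniformity over $\calF_\kappa$.

\begin{lemma}\label{lem_stage}
Let $f_k$ be locally Lipschitz functions with $f_k(x)\ge\gamma|x|-1/\gamma$ that converge locally uniformly to $f$, and let $\alpha_k,\Lambda_k\to\infty$. Fix $y,\theta_2,\dots,\theta_N$ such that the minimizers in \eqref{ray} are unique. Then the consensus point associated with $(f_k,\alpha_k,\Lambda_k)$ converges to $Y_N$.
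\end{lemma}

\begin{proof}
We omit the index $k$ from the solution. Since $|x_\infty-x^1_{t_N}|\le1/\Lambda_k$, it is enough to show by induction that $x^1_{t_n}\to Y_n$. This is trivial for $n=1$. Assume it for $n-1$, put $\varphi(r)=f(Y_{n-1}+r\theta_n)$, and let $r_*$ be the minimizer of $\varphi$ on $[0,\infty)$. Fix $\delta\in(0,1)$. As $r_*$ is unique and $\varphi$ is continuous and coercive, there are $\delta'\in(0,\delta)$ and $g>0$ such that
\begin{equation}\label{gap}
\varphi(r)\ge\varphi(r')+2g\qquad\text{for all $r,r'\ge0$ with }|r-r_*|\ge\delta,\ |r'-r_*|\le\delta'.
\end{equation}

Let $T$ be the first time in the $n$-th stage at which $a_t=r_*+\delta$ or $|h_t|=1$, and let $T=t_n$ if there is no such time. On $[t_{n-1},T]$, the point $x^1_t$ stays in a bounded set independent of $k$. Hence there is $r_0>r_*$, independent of $k$, such that on this interval
\begin{equation}\label{far}
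f_k(x^i_t)-f_k(x^1_t)\ge\gamma r^i_t/2\qquad\text{whenever }r^i_t\ge r_0.
\end{equation}
For large $k$, \eqref{two_sys} then gives $|h_t|\le1/\Lambda_k+2N/(\gamma\alpha_k)$, which tends to zero. By \eqref{ab}, uniformly on $[t_{n-1},T]$,
\begin{equation}\label{approx}
f_k(x^i_t)=\varphi(a_t)+o(1)\quad\text{for }i<n,\qquad f_k(x^n_t)=\varphi(b_t)+o(1)\quad\text{when }r^n_t\le r_0.
\end{equation}

Suppose that $a_T=r_*+\delta$. Then $b_t\ge r_*+\delta$ for $t\le T$. While $a_t\in[r_*,r_*+\delta']$, we obtain from \eqref{gap}--\eqref{approx} that, for large $k$,
\[
f_k(x^n_t)-f_k(x^1_t)\ge g'r^n_t,\qquad g':=\min\{g/r_0,\gamma/2\}.
\]
Integrating $a_t'$ over these times yields $\delta'\le\int_0^\infty e^{-\alpha_kg'r}\,dr=1/(\alpha_kg')$, which fails for large $k$. Therefore $T=t_n$ and $a_{t_n}<r_*+\delta$ for large $k$.

Suppose next that $b_{t_n}\le r_*-\delta$. Then $a_t\le r_*-\delta$ during the whole stage, and $b_t$, which starts at $\Lambda_k>r_*$, crosses $[r_*-\delta',r_*]$. During the crossing we have $r^n_t\le r_*$, and \eqref{gap}--\eqref{approx} give $f_k(x^i_t)\ge f_k(x^n_t)+g$ for all $i\ne n$. Integrating $b_t'$ yields $\delta'\le Ne^{-\alpha_kg}r_*$, which again fails for large $k$.

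We conclude that $r_*-\delta-1/\Lambda_k<a_{t_n}<r_*+\delta$ for large $k$ and that $h_{t_n}\to0$. Since $\delta$ is arbitrary, $x^1_{t_n}\to Y_n$.
\end{proof}

We next show that the uniqueness assumed in Lemma \ref{lem_stage} holds almost surely.

\begin{lemma}\label{lem_unique}
Let $f$ be as in Theorem \ref{thm_up} (i). Let $Y$ have an absolutely continuous law, and let $\theta$ be independent of $Y$ and uniform on the unit sphere. Then the minimizer $Y^+$ of $f$ on $\{Y+r\theta:r\ge0\}$ is almost surely unique, and its law is absolutely continuous.
\end{lemma}

\begin{proof}
A ray does not change when its direction is multiplied by a positive number. We may thus work with pairs $(y,v)\in\R^d\times(\R^d\setminus\{0\})$ and with Lebesgue null sets of $\R^{2d}$. Let $Z$ be the set of critical points of $f$. For each $v$, the projection of $Z$ on $v^\perp$ is null in $v^\perp$. Hence the line $y+\R v$ misses $Z$ for almost every $(y,v)$.

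By the growth assumption, $V(y,v)=\min_{r\ge0}f(y+rv)$ is locally Lipschitz, and so it is differentiable almost everywhere. Let $(y,v)$ be a point of differentiability whose line misses $Z$, and let $r$ be any minimizer. The function $(y',v')\mapsto f(y'+rv')-V(y',v')$ is nonnegative and vanishes at $(y,v)$. Therefore
\[
\nabla_yV(y,v)=\nabla f(y+rv)\ne0,\qquad\nabla_vV(y,v)=r\,\nabla_yV(y,v),
\]
and these relations determine $r$.

Now let $A\subset\R^d$ be a null set. Almost surely $Y\notin A$ and $Y^+\notin Z$. If $Y^+\ne Y$, then $\theta\perp\nabla f(Y^+)$. It thus suffices to show that
\[
\{(x-rv,v):x\in A\setminus Z,\ r\in\R,\ v\perp\nabla f(x)\}
\]
is null in $\R^{2d}$. For $x\notin Z$ and $u\in\R^d$, write $u=v+r\nabla f(x)/|\nabla f(x)|$ with $v\perp\nabla f(x)$. The map $(x,u)\mapsto(x-rv,v)$ is locally Lipschitz on the open set $(\R^d\setminus Z)\times\R^d$. The set above is the image of the null set $(A\setminus Z)\times\R^d$ under this map, so it is null.
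\end{proof}

We turn to the quantitative estimate for convex functions. Since all weights are positive, $x^1_{t_n}$ is not independent of $\theta_{n+1}$. We therefore compare it with the position $\hat x^{(n)}_t$ of the first particle in the system \eqref{main_eq} formed by the particles $1,\dots,n$ alone.

\begin{lemma}\label{lem_dec}
Under the assumptions of Theorem \ref{thm_up} (ii), the points $x^1_t$ and $\hat x^{(n)}_t$ stay in $K:=\{f\le4\}$. Moreover, $|h_t|\le2/\Lambda$ in every stage, and $|x^1_{t_n}-\hat x^{(n)}_{t_n}|\le1/\Lambda$ for $1\le n\le N$.
\end{lemma}

\begin{proof}
We have $\alpha\ge1$, $\eta\le1$, and $f(y)\le3$. Lemma \ref{lem_F} (ii) gives $m_t\in K$. Since $K$ is convex, $x^1_t=e^{-t}y+\int_0^te^{s-t}m_s\,ds\in K$. The same argument applies to $\hat x^{(n)}_t$.

Let $x\in K$, $|\theta|=1$, and $r\ge\Lambda\ge12$. By Lemma \ref{lem_PL} (i),
\begin{equation}\label{far2}
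f(x+r\theta)-f(x)\ge\tfrac12(r-\sqrt8)^2-4\ge r^2/4\ge\Lambda r/4.
\end{equation}
Consequently,
\begin{equation}\label{tail}
\int_0^{t_n}\sum_{i>n}\psi^i_tr^i_t\,dt\le N\int_\Lambda^\infty e^{-\alpha\Lambda r/4}\,dr\le\frac{4N}\Lambda e^{-\alpha\Lambda^2/4}\le\frac1\Lambda,
\end{equation}
which gives the bound on $h_t$.

The curve $\hat x^{(n)}$ solves $x'=v_t(x)$, where $v_t(x)=\sum_{i\le n}\hat\psi_i\,r^i_t\theta_i$ and the $\hat\psi_i$ are the normalized weights of the points $p_i=x+r^i_t\theta_i$, $i\le n$. The Jacobian matrix of $v_t$ is $-\alpha$ times the covariance matrix of $p_i$ and $\nabla f(p_i)$ under these weights. We use the Cauchy--Schwarz inequality, the bound $|\nabla f(p_i)|\le\kappa|p_i-x_*|$, and Lemma \ref{lem_F} (i) with $p_1=x$. For $x\in K$ this gives
\[
|Dv_t(x)|\le\alpha\kappa\sum_{i\le n}\hat\psi_i|p_i-x_*|^2\le2\alpha\kappa\sum_{i\le n}\hat\psi_if(p_i)\le2\alpha\kappa(f(x)+\eta)\le10\alpha\kappa.
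\]
On the other hand,
\[
|(x^1_t)'-v_t(x^1_t)|=\Big|\sum_{i>n}\psi^i_t\big(r^i_t\theta_i-v_t(x^1_t)\big)\Big|\le2\sum_{i>n}\psi^i_tr^i_t.
\]
As $10\kappa t_n\le20\kappa N\ln\Lambda\le\Lambda^2/8$, Gr\"onwall's lemma and \eqref{tail} yield
\[
|x^1_{t_n}-\hat x^{(n)}_{t_n}|\le\frac{8N}\Lambda e^{-\alpha\Lambda^2/8}\le\frac1\Lambda.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_up}]
(i) By Lemma \ref{lem_unique} and induction, the points $Y_n$ are almost surely unique. Lemma \ref{lem_stage} with $f_k=f$ gives the first limit. The sequence $f(Y_n)$ is non-increasing, so $Y_n$ stays in a fixed bounded set. Given any ball around a global minimizer, each ray in \eqref{ray} therefore meets it with conditional probability bounded away from zero. Almost surely one of them does, and the second limit follows.

(ii) By Lemma \ref{lem_PL} (i) and $\kappa\ge2$, we have $|\nabla f|\le2\kappa$ on $K$, and $|\nabla f|\le3\kappa$ within distance $1$ of $K$. Consider the $n$-th stage and set
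\[
\hat x=\hat x^{(n-1)}_{t_{n-1}},\qquad r=(\nabla f(\hat x)\cdot\theta_n)_-/\kappa\in[0,2],\qquad z=\hat x+r\theta_n.
\]
The point $\hat x$ is independent of $\theta_n$. Lemmas \ref{lem_PL} (ii) and \ref{lem_dec} show that $z\in K$ and
\[
\E f(z)\le\lt(1-\frac1{2\kappa d}\rt)\E f(x^1_{t_{n-1}})+\frac{3\kappa}\Lambda.
\]
During the stage, $a_t$ and $b_t$ together sweep all of $[0,\Lambda]$ except an interval of length $1/\Lambda$. By \eqref{ab} and Lemma \ref{lem_dec}, one of $x^1_t$ and $x^n_t$ thus comes within distance $4/\Lambda$ of $z$. Lemma \ref{lem_F} (ii) then gives
\[
\min_if(x^i_{t_n})\le f(z)+\eta+12\kappa/\Lambda.
\]
By \eqref{far2}, this minimum is attained at some $i\le n$, hence within distance $1/\Lambda$ of $x^1_{t_n}$. It follows that
\[
\E f(x^1_{t_n})\le\lt(1-\frac1{2\kappa d}\rt)\E f(x^1_{t_{n-1}})+\eta+\frac{18\kappa}\Lambda.
\]
We iterate this inequality, starting from $f(y)\le3$, and use $|x_\infty-x^1_{t_N}|\le1/\Lambda$ to get
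\[
\E f(x_\infty)\le3e^{-(N-1)/(2\kappa d)}+2\kappa d\eta+\frac{36\kappa^2d+3\kappa}\Lambda.
\]
The assertion follows from $|x_\infty-x_*|^2\le2f(x_\infty)$.
\end{proof}

\begin{remark}
In the setting of Theorem \ref{thm_up} (i), assume as in \cite{CK22} that $f\in\calC^2$ has a unique global minimizer with non-degenerate Hessian, and let $\kappa_*$ be the condition number of this Hessian. After a number $N_0$ of steps independent of $\e$, the sequence $Y_n$ lies with high probability in a small sublevel set of $f$, which it never leaves. There the estimate of Lemma \ref{lem_PL} (ii) holds for $f-\min f$ with $\kappa=2\kappa_*$. Hence $N_0+O(\kappa_*d\ln(1/\e))$ particles suffice for large $\alpha$ and $\Lambda$. The local minima of $f$ affect only $N_0$, which may be exponential in $d$.
\end{remark}

\section{Proof of Theorem \ref{thm_low}}\label{sec:low}

The velocity of a particle is an average of the differences $x^j_t-x^i_t$, whose directions never change. A random unit vector $\xi$ is almost orthogonal to all of them, so the swarm can hardly move along $\xi$. We construct a function that demands such a move at about $\ln(1/\e)$ successive levels. We then show that each move uses up a part of a finite budget, which is fixed by the initial data.

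Fix initial data in $B(0,R)$, and let $\xi$ be uniform on the unit sphere. For $k\in\mathbb Z$ we define
\[
w_k:=\max\lt\{\frac{|\xi\cdot(x^i_0-x^j_0)|}{|x^i_0-x^j_0|}:2^{k-1}<|x^i_0-x^j_0|\le2^k\rt\},\qquad w:=\max_kw_k,
\]
with $\max\emptyset=0$. The budget is $\sum_{k\ge1}w_k^2$. We recall from \cite[Lemma 2.2]{Ball97} that
\begin{equation}\label{cap}
\PP(|\xi\cdot u|\ge s)\le2e^{-ds^2/2}\qquad\text{for }|u|=1,\ s\ge0.
\end{equation}
We first bound the budget by chaining along nested nets, in the spirit of the net-trees of \cite{HM06}.

\begin{lemma}\label{lem_chain}
There is an absolute constant $C_1$ such that $\E\sum_{k\ge1}w_k^2\le C_1\Phi(N,R)/d$.
\end{lemma}

\begin{proof}
Let $X=\{x^1_0,\dots,x^N_0\}$. For all large $j$ put $X_j=\{x^1_0\}$. Proceeding downwards, let $X_j\supset X_{j+1}$ be a maximal subset of $X$ whose points are at mutual distances greater than $2^j$. Let $\pi_jx$ be a point of $X_j$ nearest to $x\in X$. Then $|x-\pi_jx|\le2^j$, and $\pi_jx=x$ for all sufficiently negative $j$.

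Let $P_j$ be the set of unordered pairs of distinct points of $X_j$ at distance at most $3\cdot2^j$. Let $\nu_j$ be the cardinality of $X_j\setminus X_{j+3}$, so that $\sum_j\nu_j\le3N$. Two points of $X_{j+3}$ are more than $8\cdot2^j$ apart. Thus each pair in $P_j$ contains a point of $X_j\setminus X_{j+3}$, and each such point is paired with at most one point of $X_{j+3}$. This gives $|P_j|\le\nu_j(\nu_j-1)/2+\nu_j\le\nu_j^2$.

Let $g_j$ be the maximum of $|\xi\cdot(x-x')|/|x-x'|$ over $\{x,x'\}\in P_j$. If $\nu_j=0$, then $g_j=0$. Otherwise \eqref{cap} gives
\[
\E g_j^2\le\int_0^\infty\min\{1,2\nu_j^2e^{-ds/2}\}\,\mathrm ds=\frac2d\big(1+\ln(2\nu_j^2)\big)\le\frac6d\ln(1+\nu_j).
\]

Now let $x,x'\in X$ satisfy $2^{k-1}<|x-x'|\le2^k$, and write
\[
x-x'=(\pi_kx-\pi_kx')+\sum_{j<k}(\pi_jx-\pi_{j+1}x)-\sum_{j<k}(\pi_jx'-\pi_{j+1}x').
\]
The first difference is zero or comes from a pair in $P_k$. The differences with index $j$ are zero or come from pairs in $P_j$. Hence $w_k\le12\sum_{l\ge0}2^{-l}g_{k-l}$, and $w_k^2\le288\sum_{l\ge0}2^{-l}g_{k-l}^2$ by the Cauchy--Schwarz inequality.

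Finally, $w_k=0$ for $k>S:=\lceil\log_2(2R)\rceil$, and $S\le4\ln R$. For every $l$, the concavity of the logarithm and the monotonicity of $s\mapsto s\ln(1+3N/s)$ give
\[
\sum_{k=1}^S\ln(1+\nu_{k-l})\le S\ln\lt(1+\frac{3N}S\rt)\le4\Phi(N,R).
\]
Summing over $l$ with the weights $2^{-l}$ completes the proof.
\end{proof}

We next construct the objective function. Let $q\in(0,1/130)$ be an absolute constant, to be fixed in Lemma \ref{lem_f}. Set $\rho_\ell=q^\ell$ and $\e_0=q^4$. For $\e\le\e_0$, let $n$ be the largest integer with $\rho_{n+1}\ge\e$. Then
\begin{equation}\label{n_low}
n\ge\frac{\ln(1/\e)}{2\ln(1/q)}.
\end{equation}
Let $s_0,\dots,s_n$ be uniform on $[-1,1]$, independent of each other and of $\xi$. We define
\[
\|x\|^2=(\xi\cdot x)^2+\frac\kappa2|x-(\xi\cdot x)\xi|^2,\qquad Q(x)=\frac34\|x\|^2,
\]
\[
z_0=0,\qquad z_{\ell+1}=z_\ell+64\rho_{\ell+1}s_\ell\,\xi,\qquad\calE_\ell=\{x:\|x-z_\ell\|\le\rho_\ell\}.
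\]
Fix a smooth function $\chi$ with $\chi=1$ on $[0,1/2]$ and $\chi=0$ on $[1,\infty)$. Let $f_0=Q$,
\[
f_{\ell+1}(x)=f_\ell(x)+\chi\lt(\frac{\|x-z_\ell\|}{\rho_\ell}\rt)\big(Q(x-z_{\ell+1})-Q(x-z_\ell)\big),\qquad\text{and}\qquad f:=f_{n+1}.
\]

\begin{lemma}\label{lem_f}
If $q$ is a sufficiently small absolute constant, then $f\in\calF^c_\kappa$, $x_*=z_{n+1}$, and
\begin{equation}\label{hess}
\|v\|^2\le v\cdot\nabla^2f(x)v\le2\|v\|^2\qquad\text{for all }x,v\in\R^d.
\end{equation}
Moreover, for $0\le\ell\le n$, we have $f=f_\ell$ outside the interior of $\calE_\ell$, and $f\le\frac34\rho_\ell^2$ on $\calE_\ell$.
\end{lemma}

\begin{proof}
Since $65q<1/2$, we have $\calE_{\ell+1}\subset\{\|x-z_\ell\|<\rho_\ell/2\}$. It follows that $f_\ell=Q(\cdot-z_\ell)$ on $\calE_\ell$, and that $f=f_\ell$ outside the interior of $\calE_\ell$. With $u=(x-z_\ell)/\rho_\ell$ and $\sigma=64qs_\ell$,
\[
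f_{\ell+1}(x)-f_\ell(x)=\rho_\ell^2\,\chi(\|u\|)\lt(-\tfrac32\sigma\,\xi\cdot u+\tfrac34\sigma^2\rt).
\]
In coordinates that are orthonormal for $\|\cdot\|$, the Hessian of this function has operator norm at most $Cq$, where $C$ depends only on $\chi$. This Hessian is supported in the annulus $\rho_\ell/2\le\|x-z_\ell\|\le\rho_\ell$, and these annuli are disjoint. Taking $Cq\le1/2$ gives \eqref{hess}, and hence $I\le\nabla^2f\le\kappa I$.

On $\calE_{n+1}$ we have $f=Q(\cdot-z_{n+1})$, so $x_*=z_{n+1}$ and $f(x_*)=0$. On $\partial\calE_\ell$ we have $f=\frac34\rho_\ell^2$, and convexity gives the bound on $\calE_\ell$. In particular $f(0)\le1$.
\end{proof}

Let $T=\ln(2R/\e)$. By Lemma \ref{lem_wp} and the assumption on $\alpha$,
\begin{equation}\label{T}
|x_\infty-x^1_T|\le\e,\qquad\eta T\le\e^2.
\end{equation}
For $0\le\ell\le n$, let $\tau_\ell$ be the first time in $[0,T]$ at which some particle lies in $\calE_\ell$, and let $y_\ell$ be the position of that particle at that time. If there are several such particles, we take the one with the smallest index. If there is no such time, we set $\tau_\ell=\infty$ and $y_\ell=x^1_T$. Note that $\tau_0\le\dots\le\tau_n$.

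\begin{definition}
A level $\ell\in\{0,\dots,n\}$ is {\it lucky} if $|\xi\cdot(y_\ell-z_{\ell+1})|\le4\rho_{\ell+1}$.
\end{definition}

Until a particle enters $\calE_\ell$, the solutions of \eqref{main_eq} for $f$ and for $f_\ell$ coincide. Thus $y_\ell$ and $z_\ell$ are functions of $\xi,s_0,\dots,s_{\ell-1}$. Given these variables, $\ell$ is lucky only if $s_\ell$ falls in a certain interval of length $1/8$. Hence
\begin{equation}\label{lucky}
\PP(\ell\text{ is lucky})\le1/16.
\end{equation}

The next lemma estimates the budget used up by the levels that are not lucky.

\begin{lemma}\label{lem_cost}
Suppose that $w\le q^2/5$, that $\tau_n\le T$, and that at most $n/2$ of the levels $0,\dots,n-1$ are lucky. Then
\[
\sum_{k\ge1}w_k^2\ge\frac{q^2\kappa n}{64}.
\]
\end{lemma}

\begin{proof}
Put $k_\ell=\lceil\log_2(\rho_\ell e^{\tau_\ell})\rceil$ and $W(k)=\sum_{j\le k}w_j^2$. We claim that
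\begin{equation}\label{claim}
W(k_{\ell+1})-W(k_\ell)\ge q^2\kappa/16\qquad\text{if $\ell<n$ is not lucky.}
\end{equation}
Fix such a level and write $\rho=\rho_\ell$. Let $i$ be the index with $x^i_{\tau_\ell}=y_\ell$, and put $r^j_t=|x^j_t-x^i_t|$.

{\it Step 1: an energy estimate.} By Lemma \ref{lem_wp} and $w^2\le1/2$, we have $\|x^j_t-x^i_t\|^2\ge\kappa(r^j_t)^2/4$. From \eqref{hess} and Lemma \ref{lem_F} (i),
\[
\frac d{dt}f(x^i_t)\le\sum_j\psi^j_t\lt(f(x^j_t)-f(x^i_t)-\frac12\|x^j_t-x^i_t\|^2\rt)\le\eta-\frac\kappa8\sum_j\psi^j_t(r^j_t)^2.
\]
Since $f(y_\ell)\le\frac34\rho^2$ and $\eta T\le\e^2\le\frac14\rho^2$, integration gives
\begin{equation}\label{energy}
f(x^i_{\tau_{\ell+1}})+\frac\kappa8\int_{\tau_\ell}^{\tau_{\ell+1}}\sum_j\psi^j_t(r^j_t)^2\,dt\le\rho^2.
\end{equation}

{\it Step 2: the particle has to move along $\xi$.} The points $x^i_{\tau_{\ell+1}}$ and $y_{\ell+1}$ are positions of particles at the same time, and $f\le\rho^2$ at both. They are within distance $\sqrt2\rho$ of $x_*$, so that $|\xi\cdot(x^i_{\tau_{\ell+1}}-y_{\ell+1})|\le3w\rho$. We also have $|\xi\cdot(y_{\ell+1}-z_{\ell+1})|\le q\rho$ and $|\xi\cdot(y_\ell-z_{\ell+1})|>4q\rho$. Let $J_k$ be the set of indices $j$ with $2^{k-1}<r^j_0\le2^k$. Integrating the equation for $x^i_t$, we find
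\begin{equation}\label{move}
(3q-3w)\rho\le|\xi\cdot(x^i_{\tau_{\ell+1}}-x^i_{\tau_\ell})|\le\sum_kw_kA_k,\qquad A_k:=\int_{\tau_\ell}^{\tau_{\ell+1}}\sum_{j\in J_k}\psi^j_tr^j_t\,dt.
\end{equation}

{\it Step 3: only the scales $k_\ell<k\le k_{\ell+1}$ matter.} If $j\in J_k$ and $k\le k_\ell$, then $r^j_t\le2\rho e^{\tau_\ell-t}$. Thus $\sum_{k\le k_\ell}A_k\le2\rho$. If $j\in J_k$ and $k>k_{\ell+1}$, then $r^j_t\ge q\rho$ for $t\le\tau_{\ell+1}$. Thus \eqref{energy} and $\kappa\ge2$ give $\sum_{k>k_{\ell+1}}A_k\le4\rho/q$. Since $(5+4/q)w\le q$, we deduce from \eqref{move} that
\begin{equation}\label{middle}
\sum_{k_\ell<k\le k_{\ell+1}}w_kA_k\ge2q\rho.
\end{equation}

{\it Step 4: each scale acts only for a short time.} Fix $k$ and change variables to $r=2^ke^{-t}$. Let $u(r)=\sum_{j\in J_k}\psi^j_t$ if $t\in[\tau_\ell,\tau_{\ell+1}]$, and $u(r)=0$ otherwise. For $j\in J_k$ we have $r/2<r^j_t\le r$. Hence $A_k\le M:=\int_0^\infty u\,dr$. Since $0\le u\le1$, we also have
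\[
\int_{\tau_\ell}^{\tau_{\ell+1}}\sum_{j\in J_k}\psi^j_t(r^j_t)^2\,dt\ge\frac14\int_0^\infty u(r)\,r\,dr\ge\frac14\int_0^Mr\,dr\ge\frac{A_k^2}8.
\]
By \eqref{energy}, it follows that $\sum_kA_k^2\le64\rho^2/\kappa$. The Cauchy--Schwarz inequality in \eqref{middle} now proves \eqref{claim}.

For an arbitrary level $\ell<n$, the inequality $\tau_{\ell+1}\ge\tau_\ell$ gives $k_{\ell+1}\ge k_\ell-\log_2(2/q)$. Hence
\[
W(k_{\ell+1})-W(k_\ell)\ge-w^2\log_2(2/q)\ge-q^2\kappa/32.
\]
We sum over $\ell<n$, using this bound at the lucky levels and \eqref{claim} at the others. Since $k_0\ge0$, we obtain
\[
\sum_{k\ge1}w_k^2\ge W(k_n)-W(k_0)\ge\frac n2\lt(\frac{q^2\kappa}{16}-\frac{q^2\kappa}{32}\rt)=\frac{q^2\kappa n}{64}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_low}]
Let $c\le q^4/250$. Each of the following events has probability at most $1/8$.
\begin{itemize}
\item[(a)] $w>q^2/5$. By \eqref{cap} and $d\ge c^{-1}\ln N$, its probability is at most $N^2e^{-dq^4/50}\le N^{-3}$.
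\item[(b)] $\sum_{k\ge1}w_k^2>8C_1\Phi(N,R)/d$. This follows from Lemma \ref{lem_chain} and Markov's inequality.
\item[(c)] More than $n/2$ of the levels $0,\dots,n-1$ are lucky. This follows from \eqref{lucky} and Markov's inequality.
\item[(d)] The level $n$ is lucky. This follows from \eqref{lucky}.
\end{itemize}
With probability at least $1/2$ none of them occurs, and we assume this from now on. By \eqref{n_low}, if the absolute constant $c$ is small enough, then
\[
\sum_{k\ge1}w_k^2<8C_1c\,\kappa\ln\frac1\e\le\frac{q^2\kappa n}{64}.
\]
Lemma \ref{lem_cost} forces $\tau_n=\infty$, so that $y_n=x^1_T$. Since the level $n$ is not lucky and $x_*=z_{n+1}$, we conclude from \eqref{T} that
\[
|x_\infty-x_*|\ge|y_n-z_{n+1}|-\e>4\rho_{n+1}-\e\ge3\e.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{main_thm}}\label{sec:main}

It is enough to prove the upper bound for $\calF_\kappa$ and the lower bound for $\calF^c_\kappa$. We take $c$ and $\e_0$ from Section \ref{sec:low}.

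\begin{proof}[Proof of Theorem \ref{main_thm}]
Let $N=1+\lceil2\kappa d\ln(48/\e^2)\rceil$. Since $\e<130^{-4}$, we have $N\le5\kappa d\ln(1/\e)$. Every $f\in\calF_\kappa$ has exactly one critical point. By Lemma \ref{lem_PL} (i), it also satisfies $|x_*|\le\sqrt2$ and $f(x)\ge|x|/2-2$. Hence Theorem \ref{thm_up} (i) applies. Lemma \ref{lem_PL} gives $\E|Y_N-x_*|^2\le6e^{-(N-1)/(2\kappa d)}\le\e^2/8$, and so
\begin{equation}\label{seven}
\PP(|Y_N-x_*|<\e)\ge7/8.
\end{equation}

We claim that there is $A$ such that the initial data \eqref{init} give $\PP(|x_\infty-x_*|\le\e)\ge3/4$ for all $f\in\calF_\kappa$ and all $\alpha,\Lambda\ge A$. Otherwise this inequality fails along a sequence $f_k\in\calF_\kappa$ with $\alpha_k,\Lambda_k\to\infty$. By the Arzel\`a--Ascoli theorem, we may assume that $f_k\to f$ in $\calC^1_{loc}$ and that the minimizers of $f_k$ converge to a point $x_*$. Then $f(x_*)=0$ and $2f(x)\ge|x-x_*|^2$, and the other defining conditions pass to the limit, so $f\in\calF_\kappa$. By Lemmas \ref{lem_stage} and \ref{lem_unique}, the consensus points converge almost surely to the point $Y_N$ associated with $f$. By Fatou's lemma, this contradicts \eqref{seven}. The claim, and with it the upper bound, follows.

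For the lower bound, suppose that some random initial data with $N\le e^{cd}$ particles succeed with probability at least $3/4$ for all $f\in\calF^c_\kappa$ and all $\alpha>\alpha_1$. Choose $R\ge e$ such that all particles start in $B(0,R)$ with probability at least $7/8$. If $N<c\kappa d\ln(1/\e)$, then Theorem \ref{thm_low} applies for large $\alpha$, because $\Phi(N,R)\le N$. Take its random function independent of the initial data. The probability of failure is then at least $7/16$, while by Fubini's theorem it is at most $1/4$. Hence $N\ge c\kappa d\ln(1/\e)$.
\end{proof}

\subsection{Remark on the case $N\gg d$}\label{ssec:many}

If $N\ge(\ln R)^3$, then $\Phi(N,R)$ is comparable to $\ln N\,\ln R$. Theorem \ref{thm_low} then says that additional particles reduce the necessary value of $\ln R$ by at most a factor of order $\ln N$. We show that this factor is achieved. The argument resembles the analysis of direct search methods by the cosine measure \cite{KLT03}.

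\begin{proposition}\label{prop_many}
There is an absolute constant $C_2\ge1$ with the following property. Suppose that
\[
C_2(d\ln R)^3\le N\le e^d\qquad\text{and}\qquad\ln N\,\ln R\ge400\kappa d.
\]
Let $x^1_0,\dots,x^N_0$ be independent, with density proportional to $|x|^{-d}$ on $\{1/R\le|x|\le R\}$. Then, with probability at least $1-e^{-d}$,
\[
|x_\infty-x_*|^2\le4\exp\lt(-\frac{\ln N\,\ln R}{400\kappa d}\rt)+\frac{2400\kappa d}\alpha
\]
holds simultaneously for all $f\in\calF^c_\kappa$ and all $\alpha\ge400\kappa d$.
\end{proposition}

\begin{proof}
Put $S=\ln R$, $\delta=\sqrt{\ln N/(48d)}$, and $\beta=\ln N/(400\kappa d)$. Then $\delta^2\le1/48$ and $1/S\le\beta\le\delta^2/(e^2\kappa)$. The variable $\ln|x^i_0|$ is uniform on $[-S,S]$, and it is independent of the uniform direction $\theta_i=x^i_0/|x^i_0|$. Let $G$ be the following event: for every unit vector $v$ and every integer $k$ with $[k,k+1]\subset[-S,S]$, some particle satisfies $\ln|x^i_0|\in[k,k+1]$ and $\theta_i\cdot v\ge\delta$.

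We first estimate $\PP(G)$. A uniform direction has the law of $g/|g|$ for a standard Gaussian vector $g=(g_1,g')$. If $g_1\ge4\delta\sqrt d$ and $|g'|^2\le2d$, then $g_1/|g|\ge2\delta$. Hence, for an absolute constant $c_1>0$,
\[
\PP(\theta_i\cdot v\ge2\delta)\ge\tfrac12\PP(g_1\ge4\delta\sqrt d)\ge c_1e^{-16\delta^2d}=c_1N^{-1/3}.
\]
The unit sphere has a $\delta$-net with at most $(3/\delta)^d\le e^{4d^2}$ points. A union bound over this net and over $k$ gives
\[
1-\PP(G)\le2Se^{4d^2}\exp\lt(-\frac{c_1N^{2/3}}{2S}\rt)\le2S\exp\lt(4d^2-\frac12c_1C_2^{2/3}d^2S\rt)\le e^{-d}
\]
if $C_2$ is large enough.

We now work on $G$. The point $p_t=x^i_t-e^{-t}x^i_0$ does not depend on $i$, and it satisfies $p_0=0$ and $p_t'=m_t-p_t$. By convexity and Lemma \ref{lem_F} (i),
\begin{equation}\label{ghost}
\frac d{dt}f(p_t)\le f(m_t)-f(p_t)\le\min_if(x^i_t)-f(p_t)+\eta.
\end{equation}
Let $u_t=e^{-\beta t}+\eta/\beta\le2$ and $\bar r_t=\delta\sqrt{2u_t}/\kappa\le1$. For $0\le t\le S$ we have $e^t\bar r_t\le R$ and $e^{t-2}\bar r_t\ge\beta\ge1/R$. By the definition of $G$, some particle is therefore located at $p_t+r\theta$, where $e^{-2}\bar r_t\le r\le\bar r_t$, $|\theta|=1$, and $\theta\cdot\nabla f(p_t)\le-\delta|\nabla f(p_t)|$. For this particle,
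\begin{equation}\label{desc}
f(p_t+r\theta)-f(p_t)\le-r\delta\sqrt{2f(p_t)}+\kappa r^2/2.
\end{equation}
If $f(p_t)\ge u_t$, the right-hand side is at most $-\kappa r\bar r_t/2\le-\beta u_t$, and \eqref{ghost} gives $\frac d{dt}f(p_t)\le-\beta u_t+\eta=u_t'$. Since $f(p_0)\le u_0$, it follows that $f(p_t)\le u_t$ on $[0,S]$.

At time $S$, \eqref{desc} thus provides a particle at which $f\le u_S+\kappa\bar r_S^2/2\le2u_S$. By Lemma \ref{lem_F} (ii),
\[
f(x_\infty)\le2u_S+\eta\le2e^{-\beta S}+3\eta/\beta.
\]
Since $\eta/\beta=400\kappa d/\alpha$ and $|x_\infty-x_*|^2\le2f(x_\infty)$, the proof is complete.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ball97} K. Ball, An elementary introduction to modern convex geometry, in: Flavors of Geometry, MSRI Publ. 31, Cambridge University Press, 1997, 1--58.

\bibitem{BRV25} S. Bonandin, K. Riedl, and S. Veneruso, Strong global convergence of the consensus-based optimization algorithm, arXiv:2512.10654.

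\bibitem{BRV26} S. Bonandin, K. Riedl, and S. Veneruso, Exploiting structure with anisotropic consensus-based optimization, arXiv:2607.10205.

\bibitem{CCTT18} J. A. Carrillo, Y.-P. Choi, C. Totzeck, and O. Tse, An analytical framework for consensus-based global optimization method, Math. Models Methods Appl. Sci. 28 (2018), 1037--1066.

\bibitem{CJLZ21} J. A. Carrillo, S. Jin, L. Li, and Y. Zhu, A consensus-based global optimization method for high dimensional machine learning problems, ESAIM Control Optim. Calc. Var. 27 (2021), S5.

\bibitem{CK22} Y.-P. Choi and D. Koo, One dimensional consensus based algorithm for non-convex optimization, arXiv:2109.04890.

\bibitem{DG18} J. Diakonikolas and C. Guzm\'an, Lower bounds for parallel and randomized convex optimization, arXiv:1811.01903.

\bibitem{FR26} C. Fiedler and T. Roith, Consensus-based optimization for linearly separable functions, arXiv:2609.01317.

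\bibitem{FKR24} M. Fornasier, T. Klock, and K. Riedl, Consensus-based optimization methods converge globally, SIAM J. Optim. 34 (2024), 2973--3004.

\bibitem{GHKV25} N. Gerber, F. Hoffmann, D. Kim, and U. Vaes, Uniform-in-time propagation of chaos for consensus-based optimization, arXiv:2505.08669.

\bibitem{HJK20} S.-Y. Ha, S. Jin, and D. Kim, Convergence of a first-order consensus-based global optimization algorithm, Math. Models Methods Appl. Sci. 30 (2020), 2417--2444.

\bibitem{HM06} S. Har-Peled and M. Mendel, Fast construction of nets in low-dimensional metrics and their applications, SIAM J. Comput. 35 (2006), 1148--1184.

\bibitem{KNS16} H. Karimi, J. Nutini, and M. Schmidt, Linear convergence of gradient and proximal-gradient methods under the Polyak--{\L}ojasiewicz condition, in: ECML PKDD 2016, Springer, 795--811.

\bibitem{KLT03} T. G. Kolda, R. M. Lewis, and V. Torczon, Optimization by direct search: new perspectives on some classical and modern methods, SIAM Rev. 45 (2003), 385--482.

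\bibitem{NY83} A. S. Nemirovsky and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

\bibitem{PTTM17} R. Pinnau, C. Totzeck, O. Tse, and S. Martin, A consensus-based model for global optimization and its mean-field limit, Math. Models Methods Appl. Sci. 27 (2017), 183--204.

\bibitem{SMG13} S. U. Stich, C. L. M\"uller, and B. G\"artner, Optimization of convex functions with Random Pursuit, SIAM J. Optim. 23 (2013), 1284--1309.

\end{thebibliography}

\end{document}
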